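# One Until Costs an Exponential: A Dichotomy for ATL\* Module Checking

Claude

*Autonomous unpublished manuscript*

**Abstract.** Module checking asks whether an open system satisfies a specification in every environment. Bozzelli and Murano proved that for ATL\* the problem is 3EXPTIME-complete, one exponential above CTL\*. We determine how far their bounds can be pushed. With "eventually" and "always" as primitives, the problem remains 3EXPTIME-hard for a fixed two-player turn-based module and formulas with *one* until, no next, and one quantifier other than E and A. Without until it is 2EXPTIME-complete. More generally, we classify all subsequence-closed restrictions on the nesting of temporal operators in the goals of proper coalitions. The problem is 3EXPTIME-complete if an eventually or an until may occur under an until, and 2EXPTIME-complete otherwise. We also show unconditionally that translating ATL\* into alternating parity automata needs doubly exponentially many states, whatever auxiliary labels are allowed.

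## 1 Introduction

*Model checking* verifies a property of the computation tree of a system. For an open system one tree is not enough, since the environment may disable some of the choices offered to it. *Module checking* [11] therefore requires the property to hold in every tree that an environment can produce. It is 2EXPTIME-complete for CTL\*.

Jamroga and Murano [10] extended module checking to the strategic logic ATL\* [1], and Bozzelli and Murano [5] proved this extension 3EXPTIME-complete. In contrast, both model checking and satisfiability of ATL\* are 2EXPTIME-complete [1, 14]. The algorithm of [5] pays the third exponential when it determinizes word automata for the goals of the coalitions. The matching reduction uses a goal with next operators and several untils, some of them nested. This leaves open which specifications are responsible for the third exponential.

In this paper we show that the size of deterministic automata is the wrong measure. What matters is how many different obligations can be pending *at one node* when a goal is requested repeatedly along a path. We call this number the *suffix width* of the goal. Our results are as follows.

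- **One until suffices.** Hardness for 3EXPTIME holds for a fixed turn-based module and formulas with one until, no next, and one quantifier other than E and A (Theorem 4). Such formulas can force counterexamples of triply exponential size (Corollary 1).
- **That until is necessary.** If no until in a goal of a proper coalition has an eventually or an until in its scope, module checking is in 2EXPTIME (Theorem 3). This covers goals whose deterministic automata are doubly exponential. Together, the two results classify all subsequence-closed nesting restrictions (Theorem 1).
- **Width is the right measure for every goal.** For each LTL formula $\chi$, the smallest alternating parity automaton with auxiliary labels for $\mathsf{AG}(req\to\langle\!\langle sys\rangle\!\rangle\chi)$ over concurrent game trees has size equal to the width of $\chi$, up to a factor $2^{O(|\chi|)}$ (Theorems 2 and 5). In particular, the double exponential in the translation of [5] cannot be avoided.

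**Related work.** The bounds of [5] were extended to pushdown modules in [6], using the same doubly exponential translation. Our reduction borrows two ideas from [5]: the two-level counters, and the test in which the system selects a tape cell and the environment selects a bit of its address. Bloem, Schewe and Khalimov [4] label trees with numbered witness *paths* for CTL\*, merging paths that meet in the same automaton state. Our translation adapts this idea to *strategies*, which we merge when they have the same residual goal. Fragments of LTL have been studied for satisfiability and model checking [8] and for games [2, 3]. For games, removing until does not lower the complexity [3].

## 2 Preliminaries

### 2.1 Concurrent game structures

We use the definitions of [5]. Let $AP$, $Ag$ and $Ac$ be finite sets of propositions, agents and actions. A *concurrent game structure* (CGS) is a tuple $\mathcal G=\langle S,s_0,Lab,\tau\rangle$ with states $S$, initial state $s_0$, labeling $Lab:S\to2^{AP}$, and a partial transition function $\tau:S\times Ac^{Ag}\rightharpoonup S$ that gives each state a successor.

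For $A\subseteq Ag$, a successor of $s$ is *consistent* with $d\in Ac^A$ if it equals $\tau(s,d')$ for an extension $d'$ of $d$. The $A$-decision $d$ is *available* at $s$ if such a successor exists. A CGS is *turn-based* if at each state at most one agent has a choice. A *concurrent game tree* (CGT) is a CGS whose successor graph is a tree rooted at the initial state.

A *modality* is a pair $(\Box,A)$ or $(\Diamond,A)$. A set $Y$ of children of a node is

- *$(\Box,A)$-forcing* if it contains all children consistent with some available $A$-decision;
- *$(\Diamond,A)$-forcing* if it contains a consistent child for each available $A$-decision.

For a modality $m$, an *$m$-witness from $\nu$* is a subtree rooted at $\nu$ that keeps an $m$-forcing set of children at each of its nodes.

### 2.2 ATL\* and its nesting fragments

Formulas are given by
$$\varphi::=\mathtt{true}\mid p\mid\neg\varphi\mid\varphi\vee\varphi\mid\mathsf X\varphi\mid\mathsf F\varphi\mid\varphi\,\mathsf U\,\varphi\mid\langle\!\langle A\rangle\!\rangle\varphi .$$
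Note that $\mathsf F$ is primitive. We put $\mathsf G=\neg\mathsf F\neg$, $\mathsf E=\langle\!\langle Ag\rangle\!\rangle$ and $\mathsf A=\langle\!\langle\emptyset\rangle\!\rangle$, and write $\oplus$ for exclusive or. The size $|\varphi|$ is the number of nodes of the syntax tree. Formulas $\langle\!\langle A\rangle\!\rangle\psi$ are *basic*, and *state formulas* are Boolean combinations of propositions and basic formulas.

The semantics is the usual one with perfect recall. On a CGT, $\langle\!\langle A\rangle\!\rangle\psi$ holds at $\nu$ iff some $(\Box,A)$-witness from $\nu$ has only branches satisfying $\psi$. By determinacy, it fails iff some $(\Diamond,A)$-witness from $\nu$ has only branches satisfying $\neg\psi$ ([14]; see [5, Remark 1]).

The *goal* of $\langle\!\langle A\rangle\!\rangle\psi$ is the LTL formula $[\psi]$ obtained by treating the maximal basic subformulas of $\psi$ as propositions. It is *strategic* if the coalition is proper, that is, $\emptyset\ne A\ne Ag$. A *pattern* of a goal is the sequence of temporal operators on a root-to-leaf branch of its syntax tree. For example, the patterns of $(\mathsf Fp)\,\mathsf U\,q$ are $\mathsf{UF}$ and $\mathsf U$.

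Let $P\subseteq\{\mathsf X,\mathsf F,\mathsf U\}^*$ be nonempty and closed under subsequences. The fragment ATL\*$[P]$ consists of the state formulas whose strategic goals have only patterns in $P$. Quantifiers may be nested freely, and each fragment contains CTL\*.

### 2.3 Module checking

A *module* is a finite CGS with a distinguished agent $env$ and two kinds of states. At *environment states* no other agent has a choice, and at *system states* $env$ has none.

A *strategy tree* of $\mathcal G$ is a CGT obtained from the unwinding of $\mathcal G$ by keeping all children of system nodes and a nonempty set of children of each environment node. Decisions leading to deleted children become undefined. *Module checking* asks whether all strategy trees of $\mathcal G$ satisfy a state formula $\Phi$.

A *counterexample* is a strategy tree that violates $\Phi$. Its *size* is the number of isomorphism types of the full subtrees rooted at its nodes. An environment with $k$ memory states produces a tree of size at most $k|S|$.

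**Theorem 1.** *Let $P\subseteq\{\mathsf X,\mathsf F,\mathsf U\}^*$ be nonempty and closed under subsequences. Module checking against ATL\*$[P]$ is 3EXPTIME-complete if $P$ contains $\mathsf{UF}$ or $\mathsf{UU}$, and 2EXPTIME-complete otherwise.*

The proof occupies Sections 3 and 4.

## 3 Decision procedures

We first bound the suffix width of goals. We then translate formulas into automata whose size is governed by the width, and derive the upper bounds.

### 3.1 Suffix width

The *residual* of an LTL formula $\chi$ by a finite word $v$ is the set of infinite words $v^{-1}\chi=\{x: vx\models\chi\}$. The *suffix width* of $\chi$ is
$$w(\chi)=\max_u\,\bigl|\{v^{-1}\chi : v\text{ is a possibly empty suffix of }u\}\bigr|,$$
where $u$ ranges over finite words.

**Lemma 1.** *We have $w(\chi)\le2^{2^{|\chi|}}$. Every inclusion chain of residuals of $\chi$ has at most $2^{|\chi|}+1$ members.*

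*Proof.* Call the set of subformulas of $\chi$ satisfied by an infinite word its *type*. There are at most $2^{|\chi|}$ types. By the one-step expansion laws of LTL, the type of $\sigma x$ is determined by the letter $\sigma$ and the type of $x$. Each residual is therefore a union of type classes, which gives both claims. ∎

A goal is *tame* if it is generated by
$$\theta::=\mathtt{true}\mid p\mid\neg\theta\mid\theta\vee\theta\mid\mathsf X\theta\mid\mathsf F\chi\mid\xi\,\mathsf U\,\xi',$$
where $\chi$ is an *arbitrary* LTL formula and $\xi,\xi'$ have no temporal operator except $\mathsf X$. In particular, a goal is tame if none of its patterns has $\mathsf{UF}$ or $\mathsf{UU}$ as a subsequence.

**Lemma 2.** *If $\theta$ is tame, then $w(\theta)\le3^{|\theta|}$.*

*Proof.* We use induction on $\theta$. An atom has at most three residuals. Residuals commute with Boolean operations, so $w(\neg\theta)=w(\theta)$ and $w(\theta\vee\theta')\le w(\theta)w(\theta')$. Since $(\sigma v)^{-1}\mathsf X\theta=v^{-1}\theta$, we have $w(\mathsf X\theta)\le w(\theta)+1$.

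Let $\theta=\mathsf F\chi$. If $v'$ is a suffix of $v$, then $v'x\models\theta$ implies $vx\models\theta$. The residuals by the suffixes of one word thus form a chain, and Lemma 1 gives $w(\theta)\le2^{|\theta|}+1$.

Let $\theta=\xi\,\mathsf U\,\xi'$, and let $k$ be the nesting depth of $\mathsf X$ in $\theta$. Consider a suffix $v=v''v'$ with $|v'|=k$. The values of $\xi$ and $\xi'$ at the positions of $v''$ are determined by $v$. Within $v''$ the until is fulfilled, violated, or left pending. Accordingly, $v^{-1}\theta$ is the set of all words, the empty set, or $v'^{-1}\theta$. At most $k+1$ suffixes have length at most $k$, so $w(\theta)\le k+3\le 3^{|\theta|}$. ∎

### 3.2 From ATL\* to parity ACG without determinization

A *parity automaton over concurrent game structures* (ACG) [15] has a finite state set $Q$, an initial state, a coloring $Q\to\mathbb N$, and a transition function $\delta$. The function $\delta$ maps a state and a letter to a positive Boolean combination, possibly constant, of *atoms* $(q,m)$, where $q\in Q$ and $m$ is a modality. The size of the ACG is its number of states and atoms.

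A run on a CGT is a tree of copies $(q,\nu)$ that starts with the initial state at the root. A copy $(q,\nu)$ sends copies to children of $\nu$ so as to satisfy $\delta(q,Lab(\nu))$. Here $(q',m)$ is true if the children receiving $q'$ form an $m$-forcing set. The run accepts if on each infinite branch the highest color seen infinitely often is even.

An ACG *defines $\Phi$ with labels $B$* if a CGT over $AP$ and $Ag$, with any finite set of actions, satisfies $\Phi$ exactly when some extension of its labeling to $AP\cup B$ is accepted. Theorem 1 of [5] gives such an ACG of size $2^{2^{O(|\Phi|\log|\Phi|)}}$, where $B$ is the set $B_\Phi$ of basic subformulas.

**Theorem 2.** *Let $\Phi$ be a state formula and let $W\ge1$ bound the suffix widths of its strategic goals. Then $\Phi$ is defined by a parity ACG of size $W\cdot2^{O(|\Phi|)}$ with three colors and $O(W^2|\Phi|)$ labels. Each transition is computable in time polynomial in $W$ and $2^{|\Phi|}$.*

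*Proof.* A basic subformula $b=\langle\!\langle A\rangle\!\rangle\psi$ has two *claims*,
$$(b,(\Box,A),[\psi])\qquad\text{and}\qquad(\neg b,(\Diamond,A),\neg[\psi]).$$
In a tree labeled over $AP\cup B_\Phi$, a claim $c=(\ell,m,\chi)$ is *raised* at the nodes whose label satisfies $\ell$. It is *justified* at $\nu$ if some $m$-witness from $\nu$ has only branches satisfying $\chi$. By induction on subformulas, all raised claims are justified iff the labels in $B_\Phi$ are the actual truth values (compare [5, Proposition 1]).

The automaton checks the Boolean formula $[\Phi]$ at the root. It visits every node in a state of color 0, and there starts a check of each raised claim $c=(\ell,m,\chi)$. The checks use nondeterministic Büchi word automata with $2^{O(|\chi|)}$ states [17]. We take these to have one initial state and at least one transition for every state and letter.

If $A\in\{\emptyset,Ag\}$, then "$m$-forcing" means either "nonempty" or "containing all children", and we proceed as for CTL\* [13]. In the first case we guess a path and a run of the automaton for $\chi$, with color 2 on accepting states and 1 elsewhere. In the second case we follow all runs of the automaton for $\neg\chi$ on all paths, with color 1 on accepting states and 0 elsewhere.

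*Checking a strategic claim.* Let $\mathcal N$ be the automaton for $\neg\chi$, with initial state $q_{in}$ and transition function $\Delta$. For each strategic claim $c$, the additional labels of a node $\mu$ encode a partial function
$$h_\mu:\{0,\dots,W\}\rightharpoonup\{1,\dots,W\}.$$
Informally, $h_\mu(i)=j$ says that witness number $i$ of the parent contains $\mu$ and is continued by witness number $j$ of $\mu$. The number 0 stands for a new request.

We use states $(c,i)$ and $(c,i,q)$. The latter have color 1 if $q$ is accepting, and all other colors are 0. On a letter $\sigma$ encoding $h$, the transition $\delta((c,i),\sigma)$ is the truth value of "$h(i)$ is defined". The transition $\delta((c,i,q),\sigma)$ is true if $h(i)$ is undefined. If $h(i)=j$, it is
$$((c,j),m)\ \wedge\bigwedge_{q'\in\Delta(q,\sigma)}\bigl((c,j,q'),(\Box,\emptyset)\bigr).$$
The check is started by the conjunct $\delta((c,0),\sigma)\wedge\delta((c,0,q_{in}),\sigma)$. The bounds on size and time are immediate.

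*Soundness.* Fix an accepting run, and let $c$ be raised at $\nu$. We define a subtree $Z$ with numbered nodes. Its root $\nu$ has number 0. If $\mu\in Z$ has number $i$ and $h_\mu(i)=j$, then every child $\mu'$ with $h_{\mu'}(j)$ defined belongs to $Z$ and has number $j$.

Every run of $\mathcal N$ along a path of $Z$ from $\nu$ is followed by copies of the ACG, and at least one such run reaches each node of $Z$. The atoms $((c,j),m)$ therefore ensure that $Z$ is an $m$-witness. By the parity condition, $\mathcal N$ accepts no branch of $Z$. So $Z$ justifies $c$ at $\nu$.

*Completeness.* Label a model of $\Phi$ with the actual truth values. For each node $\nu$ at which $c$ is raised, fix a justifying witness $Z_\nu$. For $\mu$ at or below $\nu$, let $u(\nu,\mu)$ be the word read from $\nu$ up to, but excluding, $\mu$.

We define *candidates* and *leaders* from the root downwards. The candidates at $\mu$ are the leaders $\nu$ at its parent with $\mu\in Z_\nu$, together with $\mu$ itself if $c$ is raised there. Group the candidates $\nu$ by the residual $u(\nu,\mu)^{-1}\chi$. In each group, the node closest to the root is a leader at $\mu$.

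The words $u(\nu,\mu)$ are suffixes of one word, so $\mu$ has at most $W$ leaders. Give them distinct numbers in $\{1,\dots,W\}$. For each candidate, let $h_\mu$ map its number at the parent (0 for $\mu$ itself) to the number of the leader of its group. Leave $h_\mu$ undefined elsewhere.

If $\nu$ is leader number $j$ at $\mu$, then the children $\mu'$ with $h_{\mu'}(j)$ defined are exactly the children of $\mu$ in $Z_\nu$. Sending $(c,j)$ to these children satisfies the atom $((c,j),m)$. This gives a run, and it remains to check acceptance.

Consider an infinite branch of the check started at $\nu$, and let $\pi$ be the path that it follows. The branch tracks one leader at each node. Whenever the tracked node changes, it moves closer to the root, so it is eventually a fixed node $\nu^*$. Then $\pi$, read from $\nu^*$, is a branch of $Z_{\nu^*}$ and satisfies $\chi$.

A change from $\nu'$ to $\nu''$ happens at a node where their residuals agree. Hence $\pi$ read from $\nu'$ satisfies $\chi$ iff $\pi$ read from $\nu''$ does. Going back through the finitely many changes, $\pi$ read from $\nu$ satisfies $\chi$. The simulated run of $\mathcal N$ is therefore rejecting, and the branch meets the parity condition. ∎

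### 3.3 Upper bounds for module checking

**Theorem 3.** *Given a module $\mathcal G$, a state formula $\Phi$, and a bound $W\geq 1$ on the widths of its strategic goals, module checking is decidable in time $2^{\mathrm{poly}(|\mathcal G|,W,2^{|\Phi|})}$. If a counterexample exists, then one exists whose size has the same bound. For formulas whose strategic goals are tame, both bounds are doubly exponential.*

*Proof.* We use the following standard fact [9, 16]. For a parity alternating tree automaton with $N$ states over complete $D$-ary trees, emptiness is decidable in time $2^{\mathrm{poly}(N,D)}$ times a polynomial in the size of its transition table. If the language is nonempty, it contains a tree with at most $2^{\mathrm{poly}(N,D)}$ distinct subtrees.

Apply Theorem 2 to $\neg\Phi$, obtaining states $Q$ and labels $B$. Encode a strategy tree with extended labeling as a complete $S$-ary tree. Each retained node carries its set $Y\subseteq S$ of retained successors and its additional labels $B'\subseteq B$.

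We read this encoding with an alternating automaton on states $(Q\cup\{ok\})\times S$, whose second component tracks the current state of $\mathcal G$. A copy $(ok,s)$ checks that $Y$ is a permitted choice at $s$ and proceeds in all directions of $Y$. A copy $(q,s)$ applies $\delta(q,Lab(s)\cup B')$, with each atom expanded into a positive formula over the directions in $Y$. This is possible because $s$ and $Y$ determine the forcing sets. Starting both kinds of copies at the root, the automaton is nonempty iff a counterexample exists, and each accepted tree encodes one.

The standard fact now gives both bounds. For tame goals take $W=3^{|\Phi|}$, by Lemma 2. ∎

In particular, module checking against until-free ATL\* is 2EXPTIME-complete. For hardness, turn-based games with objectives built from $\mathsf F$ and $\mathsf G$ are 2EXPTIME-hard [3]. Such a game becomes a module with a single strategy tree when we add an agent $env$ that never has a choice.

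## 4 3EXPTIME-hardness with a single until

This section proves that the restriction to tame goals cannot be relaxed even by one occurrence of until.

**Theorem 4.** *There is a fixed turn-based module with agents $sys$ and $env$ for which module checking is 3EXPTIME-hard on formulas with all of the following properties:*

1. *$\mathsf X$ does not occur, and $\mathsf U$ occurs once;*
2. *exactly one quantifier occurrence is different from $\mathsf E$ and $\mathsf A$;*
3. *all goals, strategic or not, have their patterns in $\{\varepsilon,\mathsf F,\mathsf U,\mathsf{UF}\}$.*

By [7] and padding, there is an alternating Turing machine $\mathcal M$ with a 3EXPTIME-complete language that halts on every branch and, on inputs of length $n\ge1$, stays within $2^{2^n}$ cells. We may assume that each non-halting configuration has an $l$-successor and an $r$-successor.

A configuration is a word in which exactly one symbol also records a control state. The *window* of a cell consists of its symbol and those of its two neighbors, with a border symbol where needed. If a cell has window $\lambda$, then its symbol in the $d$-successor is a function $next_d(\lambda)$.

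Fix an input $\alpha$ of length $n$. We first give a reduction in which $\mathsf X$ occurs only in state formulas $\mathsf{EX}^jp$ with $p$ propositional. We then remove these occurrences.

**Encoding of computations.** We define four kinds of words.

- An *entry* is a letter $(a,a^+)\in\{0,1\}^2$ followed by a word over $\{\mathbf 0,\mathbf 1\}$.
- A *block* is a word $\beta=\lambda\,e_0\cdots e_{k-1}\,end$, where $\lambda$ is a window, $k\ge1$, and the $e_i$ are entries. Write $(a_i(\beta),a_i^+(\beta))$ for the first letter of $e_i$, and put $a(\beta)=\sum_ia_i(\beta)2^i$ and $a^+(\beta)=\sum_ia^+_i(\beta)2^i$. We require $a^+(\beta)\equiv a(\beta)+1\pmod{2^k}$.
- A *row* is a word $\beta_0\,go\cdots\beta_k\,go$ whose windows are those of a configuration with $k+1$ cells. We require that $a(\beta_0)=0$, and that $a^+(\beta_x)=0$ exactly when $x=k$.
- A *run code* is a word $l\,R_0\,d_1R_1\cdots d_tR_t$, where $d_i\in\{l,r\}$, the row $R_t$ is accepting, and the earlier rows are non-halting.

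Let $K$ consist of the words $\rho\,stop$, for $\rho$ a run code, and the words in
$$x\ test\ \{\mathbf 0,\mathbf 1\}^*\,\{pr_0,pr_1\}\,\{\mathbf 0,\mathbf 1\}^*\,stop,$$
for $x$ a prefix of a run code whose last letter is $end$. All these conditions can be checked with finite memory, so $K$ is regular and depends only on $\mathcal M$.

**The module.** Consider the tree of nonempty prefixes of words in $K\,stop^*$, with root $l$. Label a node $x$ by its last letter and by the following propositions:

- $blk_i$, for $i\in\mathbb Z_3$, if the number of windows in $x$ is $i$ modulo 3;
- $row_i$, for $i\in\mathbb Z_3$, if the number of letters $l,r$ in $x$ is $i$ modulo 3;
- $\mathit{first}$, if $x$ has exactly one letter from $\{l,r\}$;
- $cell_u$, if the last window of $x$ has middle symbol $u$;
- $tested$, if $x$ contains $test$;
- $univ$, if $x$ ends with a complete row that is universal and non-halting.

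These are regular properties. The labeled tree is therefore the unwinding of a finite graph $\mathcal G_0$ that depends only on $\mathcal M$. Give the $end$ states to $sys$ and all other states to $env$. Every strategy tree then keeps both children, $go$ and $test$, of each of its $end$ nodes.

We write $beg$, $ent$ and $probe$ for "the last letter is a window", "is a pair" and "is $pr_0$ or $pr_1$". We write $cur$ and $inc$ for "the last letter is a pair with $a=1$" and "is a pair with $a^+=1$".

**The formula.** Below, $j$ ranges over $1,\dots,n$. The *index* of a node is the number whose binary digits, least significant first, are the truth values of the formulas $\mathsf{EX}^j\mathbf 1$ at that node. Define
$$\begin{aligned}
same&=\mathsf F\,probe\wedge\textstyle\bigwedge_j\bigl(\mathsf{EX}^j\mathbf 1\leftrightarrow\mathsf F(probe\wedge\mathsf{EX}^j\mathbf 1)\bigr),\\
adv(c)&=\textstyle\bigvee_{i\in\mathbb Z_3}(c_i\wedge\mathsf Fc_{i+1}\wedge\mathsf G\neg c_{i+2})\qquad(c\in\{blk,row\}),\\
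ones_k&=\textstyle\bigwedge_{1\le i\le k}\mathsf{EX}^i\mathbf 1,\\
step&=\textstyle\bigvee_{\lambda}\bigvee_{d\in\{l,r\}}\bigl(\lambda\wedge\mathsf Fd\wedge\mathsf F(test\wedge cell_{next_d(\lambda)})\bigr).
\end{aligned}$$
A play has at most one probe, and $same$ says that it reaches a probe with the index of the current node. The formula $adv(c)$ says that the counter $c$ advances exactly once.

Let $u_0\cdots u_n$ be the first $n+1$ symbols of the initial configuration, so that $u_n$ is the blank $\#$. Put $I_{n+1}=\mathsf{AG}(\mathit{first}\to cell_\#)$ and, for $0\le k\le n$,
$$I_k=\mathsf E\bigl(\mathsf G\neg blk_{k+2}\wedge\mathsf F(beg\wedge blk_{k+1}\wedge cell_{u_k}\wedge I_{k+1})\bigr).$$
Let $\varphi$ be the conjunction of $I_0$ and the following formulas, where $\gamma,\gamma'$ range over letters:
$$\begin{aligned}
\varphi_1={}&\mathsf{AF}\,stop\ \wedge\ \mathsf{AG}(univ\to\mathsf{EX}\,l\wedge\mathsf{EX}\,r)\\
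&\wedge\mathsf{AG}\bigl(univ\vee end\vee tested\vee\textstyle\bigwedge_{\gamma\ne\gamma'}\neg(\mathsf{EX}\gamma\wedge\mathsf{EX}\gamma')\bigr),\\
\varphi_2={}&\mathsf{AG}\bigl(beg\to\textstyle\bigwedge_j\mathsf{EX}^{j+1}\mathbf 0\bigr)\wedge\mathsf{AG}\bigl(ent\to\bigwedge_j\mathsf{EX}^j(\mathbf 0\vee\mathbf 1)\bigr)\\
&\wedge\mathsf{AG}(ent\wedge ones_n\to\mathsf{EX}^{n+1}end)\\
&\wedge\mathsf{AG}\bigl(ent\wedge\neg ones_n\to\mathsf{EX}^{n+1}ent\wedge\textstyle\bigwedge_j(\mathsf{EX}^{n+1+j}\mathbf 1\leftrightarrow(\mathsf{EX}^j\mathbf 1\oplus ones_{j-1}))\bigr),\\
\varphi_3={}&\mathsf{AG}\bigl(ent\to\mathsf E(\mathsf G\neg beg\wedge same\wedge(cur\leftrightarrow\mathsf F\,pr_1))\bigr),\\
\varphi_4={}&\mathsf{AG}\bigl(ent\to\mathsf A(adv(blk)\wedge same\to(inc\leftrightarrow\mathsf F\,pr_1))\bigr),\\
\varphi_5={}&\mathsf{AG}\bigl(beg\wedge\mathsf{EF}(l\vee r)\to\langle\!\langle sys\rangle\!\rangle(adv(row)\wedge step\wedge match)\bigr).
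\end{aligned}$$
The only until is the one in
$$match=\bigl(ent\wedge same\to(cur\leftrightarrow\mathsf F\,pr_1)\bigr)\ \mathsf U\ end .$$
The formula $\varphi$ can be constructed in time polynomial in $n$.

**Lemma 3.** *Some strategy tree of $\mathcal G_0$ satisfies $\varphi$ iff $\mathcal M$ accepts $\alpha$.*

*Proof.* Suppose that a strategy tree satisfies $\varphi$. Call a branch *main* if it avoids $test$. Every node without $tested$ lies on a main branch, since $end$ nodes keep their $go$ child. By $\varphi_1$, each main branch spells a run code followed by $stop^\omega$, and it meets branching nodes only at $end$ and $univ$. Fix a main branch.

*Blocks.* By $\varphi_2$, every entry has exactly $n$ digits. The first entry of a block has index 0, indices increase by one, and the block ends exactly after index $2^n-1$. So every block has $2^n$ entries, and entry $i$ has index $i$.

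The play supplied by $\varphi_3$ at entry $i$ of a block $\beta$ passes through the $end$ node of $\beta$. It reaches a probe without meeting another window, so it takes the $test$ child of that node. Hence:

> (∗) For every $i<2^n$, below the $test$ child of $\beta$ there is a probe with index $i$ and letter $pr_{a_i(\beta)}$.

*Rows.* Let $\beta'$ be the block after $\beta$. Apply $\varphi_4$ to the play from entry $i$ of $\beta$ through the probe given by (∗) for $\beta'$ and $i$. This yields $a_i^+(\beta)=a_i(\beta')$ for all $i$. The blocks of each row therefore have the addresses $a(\beta)=0,1,\dots,2^{2^n}-1$, in this order. By $I_0$, the first row is the initial configuration.

*Steps.* Let $R\,d\,R'$ be a part of the branch with $R,R'$ rows, and let $\beta$ be a block of $R$ with window $\lambda$. Take the strategy supplied by $\varphi_5$ at the first node of $\beta$. The main branch violates $step$, so it is not an outcome. There is thus a first block $\beta'$ on it, from $\beta$ on, at whose end the strategy chooses $test$.

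No system node lies below a $test$ node, so *every* play from the start of $\beta$ through this $test$ node is an outcome. By $adv(row)$, the block $\beta'$ belongs to $R'$. By $step$, its symbol is $next_d(\lambda)$. For each $i$, take an outcome through the probe given by (∗) for $\beta'$ and $i$. On it, $same$ holds at entry $i$ of $\beta$, so $match$ gives $a_i(\beta)=a_i(\beta')$. Thus $\beta$ and $\beta'$ have the same address. As $\beta$ was arbitrary, $R'$ is the $d$-successor of $R$.

Every main branch is therefore a computation from the initial configuration to an accepting one. Universal rows have both successors by $\varphi_1$, so $\mathcal M$ accepts $\alpha$.

Conversely, take an accepting computation tree. Write its branches as run codes with the correct indices and addresses. Below the $test$ child of each block $\beta$, attach a complete binary tree of depth $n$. Continue its $i$-th leaf with $pr_{a_i(\beta)}$, the $n$ digits of $i$, and $stop^\omega$.

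This strategy tree satisfies $I_0$ and $\varphi_1,\varphi_2,\varphi_3$ by construction. Every probe reports the correct address bit of its block, and $a^+(\beta)=a(\beta')$ for consecutive blocks, also across rows. So $\varphi_4$ holds. For $\varphi_5$ at a block with address $x$, the system chooses $go$ until it reaches the end of block $x$ of the next row, and there chooses $test$. All outcomes satisfy $adv(row)$, $step$ and $match$. ∎

**Removing next.** Form $\mathcal G$ by adding to $\mathcal G_0$ a step counter modulo 3, shown by propositions $t_0,t_1,t_2$. Add two absorbing states labeled only $z_{sys}$ and $z_{env}$. Give each other state an *exit* to $z_g$, where $g$ is its owner. Write $z=z_{sys}\vee z_{env}$.

**Lemma 4.** *One can construct in polynomial time a formula $\varphi'$ with properties 1–3 of Theorem 4 that holds in some strategy tree of $\mathcal G$ iff $\varphi$ holds in some strategy tree of $\mathcal G_0$.*

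*Proof.* The formula
$$\varphi_0=\mathsf{AG}\textstyle\bigwedge_i\bigl(t_i\to\mathsf{EG}\neg t_{i+1}\wedge\mathsf{EF}\,t_{i+1}\bigr)$$
says that each node with a counter keeps its exit and at least one other child. Its models among the strategy trees of $\mathcal G$ are exactly the trees $T^+$ obtained from strategy trees $T$ of $\mathcal G_0$ by adding the counter and all exits.

Put $N_i^0p=p$ and
$$N_i^{k+1}p=\mathsf E\bigl(\mathsf G\neg t_{i+2}\wedge\mathsf F(t_{i+1}\wedge N_{i+1}^kp)\bigr).$$
From a node with counter $i$, a play that meets $t_{i+1}$ but not $t_{i+2}$ makes one ordinary step and then exits. So at such a node, $N_i^kp$ holds in $T^+$ iff $\mathsf{EX}^kp$ holds in $T$.

Replace each $\mathsf{EX}^kp$ in $\varphi$ by $\bigvee_i(t_i\wedge N_i^kp)$, which has size linear in $k$. Rewrite the other quantifiers of $\varphi$ recursively:
$$\mathsf E\psi\mapsto\mathsf E(\mathsf G\neg z\wedge\psi),\qquad \mathsf A\psi\mapsto\mathsf A(\mathsf Fz\vee\psi),$$
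$$\langle\!\langle sys\rangle\!\rangle\psi\mapsto\langle\!\langle sys\rangle\!\rangle\bigl(\mathsf G\neg z_{sys}\wedge(\mathsf Fz_{env}\vee\psi)\bigr).$$
By induction, a state subformula holds at a node of $T$ iff its translation holds at that node in $T^+$. For the last rule, a winning system strategy never exits, and its exit-free outcomes in $T^+$ are exactly its outcomes in $T$. Let $\varphi'$ be the conjunction of $\varphi_0$ and the translation of $\varphi$. Properties 1–3 hold by inspection. ∎

By Lemmas 3 and 4, $\mathcal M$ accepts $\alpha$ iff $\neg\varphi'$ has a counterexample in $\mathcal G$. Since 3EXPTIME is closed under complement, Theorem 4 follows.

*Proof of Theorem 1.* Membership in 3EXPTIME is proved in [5], and also follows from Theorem 3 and Lemma 1. If $\mathsf{UF}\in P$, Theorem 4 gives hardness. If $\mathsf{UU}\in P$, replace each $\mathsf F\psi$ in its formulas by $\mathtt{true}\,\mathsf U\,\psi$. Otherwise all strategic goals are tame, and Theorem 3 gives membership in 2EXPTIME. Hardness for 2EXPTIME is inherited from CTL\* [11]. ∎

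The reduction also gives a separation that involves no computational model. It should be compared with the doubly exponential counterexamples of Theorem 3.

**Corollary 1.** *There are a fixed module and formulas $\Phi_n$ of size polynomial in $n$, with properties 1–3 of Theorem 4, such that $\Phi_n$ has counterexamples and all of them have size at least $2^{2^{2^n}}$.*

*Proof.* Apply the construction to a deterministic machine that marks off $2^{2^n}$ cells, counts through all binary words of that length, and accepts. Regard its states as existential, with two equal moves, and let $\Phi_n=\neg\varphi'$. A counterexample has a unique branch avoiding $test$ and $z$. This branch has at least $2^{2^{2^n}}$ nodes before $stop$. Their distances to $stop$ along it differ, so their subtrees are pairwise non-isomorphic. ∎

## 5 Lower bounds for the translation

We now show that the dependence on width in Theorem 2 is necessary for each individual goal. For an LTL formula $\chi$ and a fresh proposition $req$, let
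$$\Phi_\chi=\mathsf{AG}(req\to\langle\!\langle sys\rangle\!\rangle\chi),\qquad Ag=\{sys,env\}.$$

**Theorem 5.** *For every LTL formula $\chi$, a parity ACG that defines $\Phi_\chi$, with any set of labels, has at least $\dfrac{w(\chi)}{2^{|\chi|}+1}-2$ states.*

*Proof.* Choose a word $u$ whose suffixes give $w(\chi)$ residuals. Partition these residuals by their height in the inclusion order. By Lemma 1, one class is an antichain of size at least $w(\chi)/(2^{|\chi|}+1)$. Discard the at most two residuals given by suffixes of length at most one. Write the remaining ones as $L_i=v_i^{-1}\chi$, for $1\le i\le k$. We show that the ACG has at least $k$ states, and may assume $k\ge2$.

For $i\ne j$, pick $x_{j,i}\in L_j\setminus L_i$. For nonempty $I,J\subseteq\{1,\dots,k\}$, define a CGT $T(I,J)$ as follows. It begins with a path labeled $u$, with $req$ added at the first position of $v_i$ for each $i\in I$. At the last node $\mu$ of this path, the system chooses $j\in J$. The environment simultaneously chooses a nonzero offset modulo $k$, which determines some $i\ne j$. The play then follows a path labeled $x_{j,i}$.

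The choice $j$ meets request $i$ iff all words $x_{j,i'}$ belong to $L_i$, that is, iff $j=i$. Hence
$$T(I,J)\models\Phi_\chi\iff I\subseteq J.$$

For each $I$, fix an accepted extension of $T(I,I)$ and an accepting run on it. Let $R(I)\subseteq Q$ be the set of states of the copies at $\mu$. Suppose that $R(I)=R(J)$. Use the labels and run for $I$ strictly above $\mu$, and those for $J$ from $\mu$ downwards. Each infinite branch of the resulting run has a tail in the run for $J$, so an extension of $T(I,J)$ is accepted. Thus $I\subseteq J$, and by symmetry $I=J$. It follows that $2^{|Q|}\ge2^k-1$, and so $|Q|\ge k$. ∎

The next example uses the familiar device of listing a set of bit vectors along a word (see, e.g., [12]).

**Corollary 2.** *There are formulas of size $O(n)$, with $O(n)$ propositions and one until, for which every defining parity ACG has at least $2^{2^n-O(n)}$ states, whatever labels it uses. This holds even if the ACG need only be correct on turn-based trees of branching degree at most two.*

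*Proof.* Take $\Phi_{\chi_n}$, where
$$D_n=\textstyle\bigvee_{j=1}^n(p_j\oplus\mathsf Fq_j),\qquad\chi_n=D_n\,\mathsf U\,end .$$
For $V\subseteq\{0,1\}^n$, let $v_V$ list the letters $\{p_j:y_j=1\}$ for $y\in V$. Let $u$ be the concatenation of all the words $v_V\{end\}$. For an infinite word $x$, let $vec(x)\in\{0,1\}^n$ record which $q_j$ occur in $x$.

No $q_j$ occurs in $u$. So the suffix starting at the factor $v_V\{end\}$ has residual $\{x:vec(x)\notin V\}$. Thus $w(\chi_n)\ge2^{2^n}$, and Theorem 5 applies.

For the last assertion, carry out the proof of Theorem 5 with this word $u$. Membership in its residuals depends only on $vec(x)$. We may therefore replace the simultaneous move at $\mu$ by a binary tree of system choices followed by binary trees of environment choices, with empty labels on the new nodes. ∎

By Lemma 1 and Theorem 2, the worst-case size of an ACG with labels for a formula $\Phi$ is therefore $2^{2^{\Theta(|\Phi|)}}$.

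Finally, labels are indispensable for tame goals. The goal $\eta_n=\mathsf G(mark\to D_n)$ has no until, so Theorem 2 defines $\langle\!\langle sys\rangle\!\rangle\eta_n$ with $2^{O(n)}$ states. The following argument is in the style of Wilke [18].

**Proposition 1.** *A parity ACG that defines $\langle\!\langle sys\rangle\!\rangle\eta_n$ without labels has at least $\binom{2^n}{2^{n-1}}$ states.*

*Proof.* Let $\mathcal V$ be the family of subsets of $\{0,1\}^n$ of size $2^{n-1}$. For $V\in\mathcal V$, let $t_V$ be an unlabeled environment node with one branch $\{q_j:y_j=1\}^\omega$ for each $y\notin V$. For nonempty $\mathcal Y\subseteq\mathcal V$, let $T(V,\mathcal Y)$ be the path $v_V$, with $mark$ added to every letter, followed by an unlabeled system node with subtrees $t_{V'}$ for $V'\in\mathcal Y$. The formula holds in this tree iff $V\subseteq V'$ for some $V'\in\mathcal Y$, that is, iff $V\in\mathcal Y$.

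At the system node, each modality means either "some child" or "all children". Suppose that every state accepting $t_V$ also accepts some other $t_{V'}$. Then every atom fulfilled at that node in an accepting run on $T(V,\mathcal V)$ can still be fulfilled after deleting $t_V$. So $T(V,\mathcal V\setminus\{V\})$ is accepted, a contradiction. Hence for each $V$ some state accepts $t_V$ and no other $t_{V'}$, and these states are distinct. ∎

## 6 Conclusion

Among the nesting fragments of ATL\*, the third exponential in module checking appears exactly when a strategic goal may have an eventually or an until under an until. A single such until suffices, on a fixed module and without next. The reason is that an until can leave doubly exponentially many incomparable obligations pending at one node, whereas the pending obligations of an eventually always form a chain. Suffix width measures this difference, and it determines the size of automata with auxiliary labels for a repeatedly requested goal up to a singly exponential factor.

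Our reduction nests the path quantifiers E and A to unbounded depth. We have not classified the fragments in which this depth is bounded and the module is also fixed.

## References

1. R. Alur, T. A. Henzinger, O. Kupferman. Alternating-time temporal logic. *J. ACM* 49(5), 2002.
2. R. Alur, S. La Torre. Deterministic generators and games for LTL fragments. *ACM TOCL* 5(1), 2004.
3. R. Alur, S. La Torre, P. Madhusudan. Playing games with boxes and diamonds. *CONCUR*, 2003.
4. R. Bloem, S. Schewe, A. Khalimov. CTL\* synthesis via LTL synthesis. *SYNT*, 2017. arXiv:1711.10636.
5. L. Bozzelli, A. Murano. On the complexity of ATL and ATL\* module checking. *GandALF*, 2017. arXiv:1709.02107.
6. L. Bozzelli, A. Murano, A. Peron. Module checking of pushdown multi-agent systems. *KR*, 2020. Extended version: arXiv:2003.04728.
7. A. K. Chandra, D. Kozen, L. J. Stockmeyer. Alternation. *J. ACM* 28(1), 1981.
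8. S. Demri, Ph. Schnoebelen. The complexity of propositional linear temporal logics in simple cases. *Inf. Comput.* 174(1), 2002.
9. E. A. Emerson, C. S. Jutla. The complexity of tree automata and logics of programs. *FOCS*, 1988.
10. W. Jamroga, A. Murano. Module checking of strategic ability. *AAMAS*, 2015.
11. O. Kupferman, M. Y. Vardi. Module checking. *CAV*, 1996.
12. O. Kupferman, M. Y. Vardi. From linear time to branching time. *ACM TOCL* 6(2), 2005.
13. O. Kupferman, M. Y. Vardi, P. Wolper. An automata-theoretic approach to branching-time model checking. *J. ACM* 47(2), 2000.
14. S. Schewe. ATL\* satisfiability is 2EXPTIME-complete. *ICALP*, 2008.
15. S. Schewe, B. Finkbeiner. Satisfiability and finite model property for the alternating-time μ-calculus. *CSL*, 2006.
16. M. Y. Vardi. Reasoning about the past with two-way automata. *ICALP*, 1998.
17. M. Y. Vardi, P. Wolper. Reasoning about infinite computations. *Inf. Comput.* 115(1), 1994.
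18. T. Wilke. CTL⁺ is exponentially more succinct than CTL. *FSTTCS*, 1999.
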